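# Beating 1 − 1/e for Brand Ambassador Selection in Subexponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the brand ambassador selection problem, a firm recruits $K$ of the $n$ agents in a recommendation network so as to maximize the choice share of its brand. Greedy selection achieves $1-1/e$ of the optimum, and the standard way of adding a constant to that ratio takes time exponential in $K$. This work shows that, for every fixed $\delta\in(0,1]$, a randomized algorithm achieves $1-1/e+c(\delta)$ in time exponential only in $K^{\delta}(\log n)^{O(1/\delta)}$. The constant $c(\delta)>0$ is very small, but it is independent of the network, the endowments and the budget. The only assumption on the network is that choice probabilities are well-defined. The result also covers linear threshold influence maximization on acyclic networks. The algorithm does not run in polynomial time.

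## 1. Introduction

A recommendation may pass through many hands before it becomes a purchase. Chen (2014) modeled this by letting each agent either choose directly or adopt the choice of another agent. He asked which $K$ agents a firm should recruit as "brand ambassadors", and proved that this problem is NP-hard and that greedy selection is $(1-1/e)$-optimal.

That guarantee uses only monotonicity and submodularity. However, a chain of adoptions is also memoryless: two chains through the same agent may exchange their continuations. Here, that property is used to obtain a better ratio.

The contributions are the following:

(i) For every fixed $\delta\in(0,1]$, the ratio is raised to $1-1/e+c(\delta)$ by a randomized algorithm whose running time is exponential in $K^\delta(\log n)^{O(1/\delta)}$ (Theorem 2). Directed cycles, arbitrary non-negative endowments and arbitrarily indecisive agents are allowed.

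(ii) A "median" of several ambassador sets is constructed. It reaches most adoption chains exactly once if each of the sets does, provided that a certain measure of overlap is small (Proposition 3).

(iii) When that overlap is large, a two-phase rounding procedure is shown to beat $1-1/e$ directly (Proposition 2).

(iv) The guarantee is transferred to three related selection problems (Corollary 1).

### 1.1. Relation to Earlier Work

The closest result is the greedy guarantee of Chen (2014), which rests on Nemhauser et al. (1978). Selecting states to intercept a Markov chain also arises in facility location (Berman et al. 1995) and opinion maximization (Gionis et al. 2013). It arises in assortment planning as well, where it is APX-hard even with uniform prices (Désir et al. 2020). For general submodular objectives, partial enumeration adds a constant to the greedy ratio by guessing a constant fraction of an optimal solution (Nemhauser and Wolsey 1978).

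A second relevant literature is that on influence maximization (Kempe et al. 2003). For independent cascades, beating $1-1/e$ by a constant is NP-hard on directed networks (Feige 1998), but greedy selection does so on undirected ones (Khanna and Lucier 2014). For linear thresholds, greedy selection gains no constant even on undirected networks (Schoenebeck et al. 2020), and the problem is APX-hard on acyclic ones (Liu and Tao 2026). Recent algorithms, such as that of Zhang (2026), improve the running time at ratio $1-1/e-\epsilon$. The author knows of no published constant improvement for the present problem within the time bound obtained here.

Several tools are borrowed. The sampling of walks follows Borgs et al. (2014), and the relaxation is that of Lasserre (2001). Lemma 4 is the conditioning argument of Barak et al. (2011), in the entropy form of Raghavendra and Tan (2012). Lemma 5 and its recursive use adapt the graph decomposition of Arora et al. (2010). Combining solutions by a median is familiar from constraint satisfaction (Jeavons et al. 1997). What is added here is the derivation of an approximate median from the Markov property, and its use in a recursion that must end in large overlap.

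## 2. Ambassadors and Random Walks: Fundamentals

The notation for the model follows Chen (2014):

- $A$: the set of $n$ agents.
- $C$: the finite set of choices, of which $j$ is the firm's brand.
- $p_{ik}$: the probability that agent $i$ adopts the choice of agent $k$.
- $q_{il}$: the probability that agent $i$ selects $l\in C$ directly, with $\sum_k p_{ik}+\sum_l q_{il}=1$.
- $w_i\ge0$: the endowment of agent $i$, with $w\neq0$.

All data are rational. For a vector $x$ indexed by agents and $a\subseteq A$, write $x(a)=\sum_{v\in a}x_v$.

### 2.1. The Selection Problem

**Assumption 1 (Collective Decisiveness; Chen 2014).** From every agent, a path of positive adoption probabilities, possibly of length zero, leads to an agent $i$ with $\sum_lq_{il}>0$.

An ambassador selects $j$ with probability one. If $P(B)$ and $q^{(j)}(B)$ denote the parameters after the members of $B$ are so modified, the choice share of $j$ is
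$$\pi_j^w(B)=w^T(I-P(B))^{-1}q^{(j)}(B).$$
It is to be maximized subject to $|B|\le K$, where $K\le n$.

Consider a walk that starts at an agent drawn in proportion to $w$, moves according to $p$ and ends at a choice according to $q$. Recruiting $B$ changes its outcome exactly when it visits $B$ and would have ended elsewhere than $j$. Hence the *gain* from $B$ is
$$f(B):=\pi_j^w(B)-\pi_j^w(\emptyset)=w(A)\,\mathbb P(\text{the walk visits }B\text{ and does not end at }j).$$
Let $\mathrm{OPT}=\max_{|B|\le K}f(B)$. Since $\pi_j^w(\emptyset)\ge0$, a ratio proved for $f$ also holds for $\pi_j^w$.

### 2.2. When Greedy Selection Is Nearly Tight

Let $G_0=\emptyset,G_1,\dots,G_K$ be the sets built by greedy selection.

**Theorem 1 (Nemhauser et al. 1978).** For a monotone submodular $f$, the greedy increments are non-increasing, and $\mathrm{OPT}-f(G_{i+1})\le(1-1/K)(\mathrm{OPT}-f(G_i))$.

Until §4, $\epsilon>0$ is smaller than a suitable absolute constant, $K\ge\epsilon^{-2}$, and $0<\delta\le1$. Constants in $O(\cdot)$ are absolute unless a subscript is shown. Running times omit a polynomial in the bit length of the data.

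Let $\mathcal P$ be the law of the walk conditioned on avoiding $G_{\lfloor\epsilon K\rfloor}$ and not ending at $j$. This is again an absorbing Markov chain (a Doob transform), computable by linear algebra. Let $h(B)=\mathcal P(\text{the walk visits }B)$ and $\mu=\max_vh(\{v\})\ge1/n$.

**Lemma 1 (Reduction to a Near-Packing).** Either $f(G_K)\ge(1-1/e+\epsilon^2/50)\mathrm{OPT}$, or $\mathcal P$ is well-defined and the following hold:

(a) $f(B)\ge(1-\epsilon)\,\mathrm{OPT}\,h(B)/(K\mu)$ for all $B\subseteq A$.

(b) There is a set $S^*$ with $|S^*|\le K$ such that, under $\mathcal P$, the number $N$ of its distinct members visited satisfies
$$\mathbb EN\ge(1-5\epsilon)K\mu,\qquad \mathbb EN(N-1)\le8\epsilon K\mu,\qquad \mathcal P(N>D)\le2^{-D}\quad(D=1,2,\dots).$$

Until §4, the second alternative is assumed.

### 2.3. Sampled Walks and Pseudo-Expectations

The *trace* $\omega$ of a walk is the set of agents it visits, ordered by first visit. For $v\in\omega$, let $\omega_{<v}$ be the part preceding $v$. A trace can be sampled in polynomial time, however long the walk is, because the law of the next new agent is given by a linear system.

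Draw a list $\Omega$ of $m=\lceil c_0n^4/\epsilon^2\rceil$ independent traces from $\mathcal P$, where $c_0$ is a large absolute constant. Repeated traces count as different members of $\Omega$. For $\Pi\subseteq\Omega$, put
$$\Pi_v=\{\omega\in\Pi:v\in\omega\},\qquad d_\Pi(v)=|\Pi_v|,\qquad \lambda=\max_vd_\Omega(v)\ge m/n.$$
Let $\mathrm{cov}(B)$ be the number of traces in $\Omega$ that meet $B$. The aim is to cover noticeably more than $(1-1/e)K\lambda$ of them.

Let $\mathcal K_D=\{S\subseteq A:|S\cap\omega|\le D\text{ for all }\omega\in\Omega\}$, and put $D_0=\lceil\log_2(100m)\rceil$. A function on $\mathcal K_D$ has *degree* at most $r$ if it is a linear combination of the indicators $\mathbf 1[T\subseteq S]$ with $|T|\le r$.

**Definition 1 (Pseudo-Expectation).** For integers $r\ge2D\ge2$, a pseudo-expectation of type $(r,D)$ is a linear functional $\tilde{\mathbb E}$ on the functions of degree at most $2r$ on $\mathcal K_D$, such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}g^2\ge0$ whenever $g$ has degree at most $r$.

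Three standard facts will be used.

- **Reading.** Every function of $S\cap\omega$ has degree at most $D$, since larger monomials supported in $\omega$ vanish on $\mathcal K_D$. Suppose a procedure adaptively reads $S\cap\omega$ for at most $r/D$ traces. The indicators of its transcripts have degree at most $r$, equal their own squares, and sum to one. So $\tilde{\mathbb E}$ gives the transcripts a true probability distribution, written $\tilde{\mathbb P}$.
- **Conditioning.** If $I$ indicates a transcript of at most $t$ readings, $\tilde{\mathbb E}I>0$ and $r\ge(t+2)D$, then $g\mapsto\tilde{\mathbb E}[Ig]/\tilde{\mathbb E}I$ has type $(r-tD,D)$.
- **Independent copies.** A tensor power of a positive semidefinite form is positive semidefinite. So $\tilde{\mathbb E}^{\otimes M}$ is non-negative on squares of functions of $(S^1,\dots,S^M)$ of degree at most $r$ in each argument. In particular, up to $r/D$ traces may be read in each copy.

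Given a pseudo-expectation, write
$$x_v=\tilde{\mathbb E}\,\mathbf 1[v\in S],\qquad N(a)=|S\cap a|,\qquad \Delta_\omega=\tilde{\mathbb E}(N(\omega)-1)^2,\qquad b_{\omega v}=\mathbf 1[S\text{ meets }\omega_{<v}].$$
For $\omega\in\Omega$, $N(\omega)$ is a true integer-valued random variable, so
$$|x(\omega)-1|\le\Delta_\omega.\tag{1}$$
Sums and averages over $\omega,\omega'$ always run over ordered pairs, including the diagonal.

**Lemma 2 (Sampling and Splicing).** With probability at least $9/10$, all of the following hold:

(a) $|\mathrm{cov}(B)-mh(B)|\le\epsilon\mu m$ for all $B\subseteq A$.

(b) $S^*\in\mathcal K_{D_0}$. At $S=S^*$, one has $\sum_{\omega\in\Omega} N(\omega)\ge(1-7\epsilon)K\lambda$ and $\sum_{\omega\in\Omega} N(\omega)(N(\omega)-1)\le1600\epsilon K\lambda$.

(c) For every pseudo-expectation and every $v$ with $d_\Omega(v)\ge\lambda/2$,
$$\operatorname*{avg}_{\omega,\omega'\in\Omega_v}\tilde{\mathbb P}(b_{\omega v}\ne b_{\omega'v})\le8\operatorname*{avg}_{\omega\in\Omega_v}\min(1,3\Delta_\omega)+8\operatorname*{avg}_{\omega,\omega'\in\Omega_v}\min(1,x(\omega\cap\omega'))+26\epsilon.$$

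Part (c) expresses memorylessness. When its right side is small, whether $S$ comes before $v$ hardly depends on which trace through $v$ is inspected.

## 3. Rounding and Refinement

Throughout this section, the sample is assumed to satisfy Lemma 2.

### 3.1. Blocks of Traces

The traces will be divided into groups, each served by its own pseudo-expectation.

**Definition 2 (Blocks and Configurations).** A *block* is a non-empty set $\Pi\subseteq\Omega$ together with a pseudo-expectation. With $\psi(t)=\min(t,t^2)$, its leakage, error and overlap are
$$\mathrm{leak}(\Pi)=\sum_vx_vd_\Pi(v)\Big(1-\frac{d_\Pi(v)}\lambda\Big)=\sum_{\omega\in\Pi}x(\omega)-\frac1\lambda\sum_{\omega,\omega'\in\Pi}x(\omega\cap\omega'),\tag{2}$$
$$\mathrm{err}(\Pi)=\mathrm{leak}(\Pi)+\sum_{\omega\in\Pi}\Delta_\omega,\qquad \mathrm{ov}(\Pi)=\frac1\lambda\sum_{\omega,\omega'\in\Pi}\psi(x(\omega\cap\omega')).$$
An *$\eta$-configuration* is a family of disjoint blocks whose total size is within $\eta K\lambda$ of $K\lambda$ and whose total error is at most $\eta K\lambda$.

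Small error means that a typical trace of the block is met once, by an agent who lies on nearly $\lambda$ traces of the block.

### 3.2. Large Overlap: Two-Phase Rounding

Suppose half of the budget is spent at random. If traces overlap, the remaining values of the agents fluctuate, and the second half can be tilted toward the more valuable ones.

**Lemma 3 (Two-Phase Rounding).** Let $y\ge0$ satisfy $y(A)\le2K$, and put
$$\Lambda(y)=\frac1\lambda\sum_{\omega,\omega'\in\Omega}e^{-y(\omega)-y(\omega')}\,y(\omega\cap\omega')^2.$$
A random set $T$ with $|T|\le K$ can be drawn in polynomial time such that
$$\mathbb E\,\mathrm{cov}(T)\ge\sum_{\omega\in\Omega}\big(1-e^{-y(\omega)}\big)+\frac{\Lambda(y)}{16}-\lambda(y(A)-K)_+-O(\lambda\sqrt K).$$

Call a random set $T$ *successful* if $|T|\le K$ always and $\mathbb E\,\mathrm{cov}(T)\ge(1-1/e+\sqrt\epsilon/10)K\lambda$.

**Proposition 1 (The Initial Block).** For $r\ge2D_0$, in time $n^{O(r)}$ one obtains either a successful random set or an $O(\sqrt\epsilon)$-configuration consisting of one block of type $(r,D_0)$.

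**Proposition 2 (The Value of Overlap).** Given an $\eta$-configuration with $\eta\le1/2$ and total overlap $\Theta$, Lemma 3 yields a random set $T$ with $|T|\le K$ and
$$\mathbb E\,\mathrm{cov}(T)\ge\big(1-1/e-O(\eta+K^{-1/2})\big)K\lambda+\Theta/1000.$$

### 3.3. Small Overlap: Medians and Smaller Blocks

**Example 1 (A Layered Network).** Let there be $g$ layers of $K$ agents. The walk visits an independent uniform agent in each layer in turn, and then ends at a rival brand. Any one layer meets every walk exactly once. A uniformly random layer has marginals $x_v=1/g$, and rounding these independently captures only $1-(1-1/g)^g$ of the walks. The median of $M$ random layers, on the other hand, is still a layer, and its expected distance from the middle is $O(g/\sqrt M)$. Taking medians thus concentrates a distribution over solutions without harming them. $\square$

In general no layers are given, and Lemma 2(c) takes their place. The resulting concentration allows a block to be split once its correlations have been reduced.

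Call a block *decorrelated* if, for every family $(b_\omega)_{\omega\in\Pi}$ in which $b_\omega$ is a $\{0,1\}$-valued function of $S\cap\omega$, the covariance matrix has operator norm at most $K^{-3\delta}|\Pi|$.

**Lemma 4 (Decorrelation).** Let $t=\lceil2K^{6\delta}D\ln(n+1)\rceil$ and $r\ge(t+2)D$. In time $n^{O(r)}$, a block of type $(r,D)$ can be turned into a decorrelated block of type $(r-tD,D)$ on the same traces, with at most twice the error.

**Lemma 5 (Splitting).** Let $J$ and $\Gamma$ be symmetric $\nu\times\nu$ matrices, and let $\gamma\ge64K^{-\delta}$. Suppose that:

(a) $J$ is non-negative, its row sums are at most $1$, and $\|J\|_F^2\le2K$;

(b) $\Gamma$ is positive semidefinite, its diagonal entries are at most $1$, and its operator norm is at most $4K^{-3\delta}\nu$;

(c) $\operatorname{tr}(J\Gamma)\ge(1-\gamma)\nu$.

Then, in time polynomial in $\nu$ and $K$, the indices can be partitioned into parts of size at most $\max(1,K^{-\delta}\nu)$ so that the entries of $J$ between different parts sum to $O(\delta^{-1/2}\gamma^{1/3}\nu)$.

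**Proposition 3 (Refinement).** Let $\Pi$ be a decorrelated block of type $(r,D)$ with $|\Pi|\le2K\lambda$. Let $M$ be odd, with $r\ge2MD^2$ and $K^\delta\ge64\sqrt M$. Put $\tau=\mathrm{err}(\Pi)+\mathrm{ov}(\Pi)+\epsilon|\Pi|$. In time $n^{O(Mr)}$, $\Pi$ can be partitioned into blocks of type $(\lfloor r/D\rfloor,MD)$ and size at most $\max(1,K^{-\delta}|\Pi|)$, with total error
$$O\big(\delta^{-1/2}(M^5\tau+M^{-1/6}|\Pi|)\big).$$

## 4. The Improved Guarantee

A block with small error cannot be much smaller than $\lambda$. Refinement therefore cannot continue for long, and large overlap must appear.

### 4.1. Brand Ambassador Selection

For a large absolute constant $c_1$ and $0\le s<\ell$, set
$$\ell=\lceil1/\delta\rceil+1,\qquad\eta_\ell=(\delta/c_1)^{300},\qquad\eta_s=\eta_{s+1}^{100},\qquad\epsilon=\eta_0^4.$$
Let $M_s$ be an odd integer in $[\eta_s^{-1/12},3\eta_s^{-1/12}]$, and set
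$$D_{s+1}=M_sD_s,\qquad t_s=\lceil2K^{6\delta}D_s\ln(n+1)\rceil,\qquad r_\ell=2D_\ell,\qquad r_s=D_s(r_{s+1}+t_s).$$

**Algorithm 1.**

1. If $K<\epsilon^{-2}$ or $K^\delta<64\sqrt{M_0}$, solve the problem by enumeration. Otherwise run greedy selection.
2. Sample $\Omega$ and apply Proposition 1 with $r=r_0$. If it yields a set, record the set and go to Step 4.
3. For $s=0,\dots,\ell-1$:
   - Decorrelate every block by Lemma 4.
   - If the total overlap is at least $\sqrt{\eta_s}K\lambda$, record the set from Proposition 2 and go to Step 4.
   - Otherwise, refine every block by Proposition 3 with $M=M_s$.
4. Repeat Steps 2 and 3 independently until $\lceil c_1/\sqrt\epsilon\rceil$ attempts have been made. Return the best of $G_K$ and the recorded sets.

An attempt is abandoned if one of its steps cannot be carried out within its stated time bound.

**Theorem 2 (Beyond $1-1/e$).** For every fixed $\delta\in(0,1]$, there are a constant $c(\delta)\ge2^{-2^{O(1/\delta)}}$ and a randomized algorithm with the following property. On every instance satisfying Assumption 1, it returns a set $B$ with $|B|\le K$ such that, with probability at least $0.99$,
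$$f(B)\ge\big(1-1/e+c(\delta)\big)\mathrm{OPT}\quad\text{and}\quad\pi_j^w(B)\ge\big(1-1/e+c(\delta)\big)\max_{|B'|\le K}\pi_j^w(B').$$
Its running time is $\exp\big(O_\delta(K^\delta(\log n)^{O(1/\delta)})\big)$ times a polynomial in the input length.

*Proof.* Algorithm 1 will be shown to have this property with $K^{6\delta}$ in the running time, so it suffices to run it with $\delta/6$. Take $c=\epsilon^2/50$. Enumeration in Step 1 takes time $n^{O_\delta(1)}$, and $G_K$ settles the first alternative of Lemma 1. Assume the second alternative, and consider an attempt whose sample satisfies Lemma 2.

If Step 2 does not give a successful set, it gives an $\eta_0$-configuration, because $\sqrt\epsilon=\eta_0^2$. Suppose round $s$ begins with an $\eta_s$-configuration of type $(r_s,D_s)$. Decorrelation gives a $2\eta_s$-configuration of type $(D_sr_{s+1},D_s)$, and $D_sr_{s+1}\ge2M_sD_s^2$.

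If the overlap test is passed, the set from Proposition 2 is successful, since $\sqrt{\eta_s}/1000-O(\eta_s)\ge\sqrt\epsilon/10$. Otherwise the values of $\tau$ sum to $O(\sqrt{\eta_s})K\lambda$. Proposition 3 then gives blocks of type $(r_{s+1},D_{s+1})$ with total error
$$O\big(\delta^{-1/2}(\eta_s^{1/12}+\eta_s^{1/72})\big)K\lambda\le\eta_s^{1/100}K\lambda.$$
The inequality holds because $\eta_s^{1/72-1/100}\le(\delta/c_1)^{7/6}$. The total size is unchanged, so these blocks form an $\eta_{s+1}$-configuration.

Suppose all $\ell$ rounds end in refinement. Every block then has size at most $\max(1,2\lambda K^{1-\delta\ell})\le\lambda/2$. By (1) and (2), such a block has error at least $|\Pi|/2$. The total error is therefore at least $(1-\eta_\ell)K\lambda/2>\eta_\ell K\lambda$, a contradiction. So the attempt records a successful set $T$.

Lemma 2(a) gives $\lambda\ge(1-\epsilon)\mu m$. Combining it with Lemma 1(a),
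$$\mathbb Ef(T)\ge(1-1/e+\sqrt\epsilon/10-3\epsilon)\mathrm{OPT}\ge(1-1/e+\sqrt\epsilon/20)\mathrm{OPT}.$$
As $f(T)\le\mathrm{OPT}$, the ratio is at least $1-1/e+\sqrt\epsilon/40$ with probability at least $\sqrt\epsilon/40$. Since $f$ can be evaluated exactly, Step 4 raises the overall success probability to $0.99$.

Finally, $r_0=O_\delta(K^{6\delta}(\log n)^{O(1/\delta)})$, there are at most $m$ blocks, and bit lengths grow polynomially in each of the $\ell$ rounds. This gives the running time. Implementing the random draws with polynomially many bits changes probabilities by an exponentially small amount. $\blacksquare$

Since $K\le n$, applying the theorem with $\delta/2$ gives a constant improvement in time $2^{O_\delta(n^\delta)}$, times a polynomial in the input length, for all budgets.

### 4.2. Related Selection Problems

**Corollary 1.** The ratio and running time of Theorem 2 hold for:

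(a) linear threshold influence maximization on directed acyclic graphs;

(b) the opinion maximization problem of Gionis et al. (2013);

(c) cardinality-constrained assortment optimization with uniform prices under a Markov chain choice model in which the no-purchase option is reachable from every product.

*Proof.* For (a), let $p_{ik}$ be the weight of the arc from $k$ to $i$, put $w_i=1$ and $q_{ij}=0$, and give the remaining probability to a second choice. On an acyclic graph, the activation probabilities of non-seeds satisfy $\pi_i=\sum_kp_{ik}\pi_k$, so the expected spread is $f$.

For (b), let $s_i\in[0,1]$ be the internal opinions and $a_{ik}$ the edge weights. Take $w_i=1$, $p_{ik}=a_{ik}/(1+\sum_ua_{iu})$ and $q_{ij}=s_i/(1+\sum_ua_{iu})$, again with a second choice. Then $\pi_j^w(B)$ is the total expressed opinion when the expressed opinions in $B$ are fixed at $1$.

For (c), let the products be the agents, $w$ the arrival probabilities and $p$ the substitution probabilities, with $q_{ij}=0$. Then $f(B)$ is the purchase probability of assortment $B$. $\blacksquare$

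## 5. Concluding Remarks

The memorylessness of adoption chains allows $1-1/e$ to be beaten by a constant in time exponential in an arbitrarily small power of the budget, up to polylogarithmic factors in the exponent.

The result is not a practical replacement for greedy selection. The running time is superpolynomial, and the bound on $c(\delta)$ is doubly exponentially small in $1/\delta$. It would be of interest to make that bound polynomial in $\delta$. The linear threshold model on networks with cycles is not covered, because its walks stop at their first self-intersection and cannot be spliced freely.

## Appendix A: Proofs

**Proof of Lemma 1.** Let $R=G_{\lfloor\epsilon K\rfloor}$ and $\kappa=|R|/K\in[\epsilon/2,\epsilon]$. If $f(R)\ge\kappa\,\mathrm{OPT}$, Theorem 1 gives
$$\mathrm{OPT}-f(G_K)\le e^{-(1-\kappa)}(1-\kappa)\mathrm{OPT}\le e^{-1-\kappa^2/2}\mathrm{OPT}\le(1/e-\epsilon^2/50)\mathrm{OPT}.$$

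Suppose instead that $f(R)<\kappa\,\mathrm{OPT}$. The event defining $\mathcal P$ then has positive probability, and $f(R\cup B)-f(R)=Wh(B)$ for some $W>0$ and all $B$. The next greedy increment is $W\mu\le f(R)/|R|<\mathrm{OPT}/K$. An optimal set $B^*$ satisfies
$$WK\mu\ge Wh(B^*)\ge(1-\epsilon)\mathrm{OPT}\ge(1-\epsilon)WK\mu.$$
Submodularity gives $f(B)\ge Wh(B)$, and (a) follows.

For (b), discard the members of $B^*$ that are never visited. Let $N^*$ count the distinct members of $B^*$ visited. Let $\rho_v$ be the probability that the chain started at $v\in B^*$ visits $B^*\setminus\{v\}$. Then
$$\sum_{v\in B^*}h(\{v\})\rho_v\le\mathbb E\big[N^*\mathbf 1[N^*\ge2]\big]\le2\big(\mathbb EN^*-h(B^*)\big)\le2\epsilon K\mu.$$
Put $S^*=\{v\in B^*:\rho_v\le1/2\}$. The removed agents contribute at most $4\epsilon K\mu$ to $\mathbb EN^*$, which gives the bound on $\mathbb EN$.

By the strong Markov property, each newly visited member of $S^*$ is followed by another new member with probability at most $1/2$. This gives the tail bound. It also shows that, from $v\in S^*$, at most $2\rho_v$ other members are visited in expectation. Counting each pair from its earlier member, $\mathbb EN(N-1)\le4\sum_vh(\{v\})\rho_v\le8\epsilon K\mu$. $\blacksquare$

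**Proof of Lemma 2.** Since $\mu\ge1/n$, Hoeffding's inequality and a union bound over $2^n$ sets give (a) with probability at least $0.99$. In particular, $|\lambda-\mu m|\le\epsilon\mu m$, and the first inequality of (b) follows from Lemma 1(b). The membership $S^*\in\mathcal K_{D_0}$ fails with probability at most $m2^{-D_0}\le0.01$. By Markov's inequality, the second sum in (b) exceeds $800\epsilon K\mu m$ with probability at most $0.01$.

For (c), first work under the law $\mathcal P_v$ of the walk conditioned on visiting $v$. For any $a\subseteq A$, put
$$Q(a)=\tilde{\mathbb E}(N(a)-1)^2+\tilde{\mathbb E}\,N(a)(N(a)-1).$$
The second term is a sum of the quantities $\tilde{\mathbb E}\,\mathbf 1[\{u,u'\}\subseteq S]$, which are non-negative because $r\ge2$. It is therefore non-negative and monotone in $a$.

Take three independent walks with traces $\omega,\omega',\omega''$. Let $a=\omega_{<v}$ and $a'=\omega'_{<v}$. Let $a''$ be the set visited by the third walk from its first visit to $v$ onward. By the strong Markov property, $a\cup a''$ and $a'\cup a''$ are each distributed as the set $\omega$. Inclusion–exclusion gives
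$$N(a)-N(a')=[N(a\cup a'')-1]-[N(a'\cup a'')-1]+N(a\cap a'')-N(a'\cap a'').$$
Moreover,
$$\tilde{\mathbb E}N(a\cap a'')^2\le x(\omega\cap\omega'')+\tilde{\mathbb E}\,N(a\cup a'')(N(a\cup a'')-1),$$
and likewise for $a'$. The Cauchy–Schwarz inequality now yields
$$\tilde{\mathbb E}(N(a)-N(a'))^2\le4\big[Q(a\cup a'')+Q(a'\cup a'')+x(\omega\cap\omega'')+x(\omega'\cap\omega'')\big].$$
Truncating at $1$ and taking expectations,
$$\mathbb E\min\big(1,\tilde{\mathbb E}(N(\omega_{<v})-N(\omega'_{<v}))^2\big)\le8\,\mathbb E\min(1,Q(\omega))+8\,\mathbb E\min(1,x(\omega\cap\omega')).\tag{3}$$

It remains to transfer (3) to the sample, uniformly over pseudo-expectations. For fixed $\omega'$, each expression truncated in (3) is a polynomial of degree at most two in the $2n$ indicators $\mathbf 1[u\in\omega]$ and $\mathbf 1[u\in\omega_{<v}]$. Superlevel sets of such polynomials are halfspaces in dimension $O(n^2)$, so they form a class of VC dimension $O(n^2)$.

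For a class of VC dimension $V$, a sample of size $O((V\ln(1/\epsilon)+\ln(1/p))/\epsilon^2)$ estimates all probabilities within $\epsilon$, except with probability $p$ (Vapnik and Chervonenkis 1971). Given which sampled traces contain $v$, these traces are independent with law $\mathcal P_v$. If $d_\Omega(v)\ge\lambda/2$, there are at least $m/(2n)$ of them. Take $p=1/(100n)$, apply a union bound over $v$, and integrate over the levels in $[0,1]$.

Replacing $\mathcal P_v$ by the uniform law on $\Omega_v$ then costs at most $\epsilon$ for each trace in each term of (3), or $(2+8+16)\epsilon$ in all. For sampled traces, integrality gives $Q(\omega)\le3\Delta_\omega$ and
$$\tilde{\mathbb P}(b_{\omega v}\ne b_{\omega'v})\le\min\big(1,\tilde{\mathbb E}(N(\omega_{<v})-N(\omega'_{<v}))^2\big).$$
This proves (c). $\blacksquare$

**Proof of Lemma 3.** Put each $v$ in $T_1$ independently with probability $1-e^{-y_v/2}$. Let $U_\omega=\mathbf 1[\omega\cap T_1=\emptyset]$ and
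$$g_v=\sum_{\omega\in\Omega_v}U_\omega e^{-y(\omega)/2},\qquad\xi_v=(g_v-\mathbb Eg_v)/\lambda\in[-1,1].$$
Given $T_1$, put each $v$ in $T_2$ independently with probability $1-e^{-y_v(1/2+\xi_v/4)}$.

Write $\zeta_\omega=\frac14\sum_{v\in\omega}y_v\xi_v$. Given $T_1$, the trace $\omega$ is missed by $T_1\cup T_2$ with probability $U_\omega e^{-y(\omega)/2-\zeta_\omega}$. One has $|\zeta_\omega|\le y(\omega)/4$ and $\zeta_\omega^2\le\frac{y(\omega)}{16}\sum_{v\in\omega}y_v\xi_v^2$. By the inequalities $e^{-\zeta}\le1-\zeta+\zeta^2e^{|\zeta|}/2$ and $te^{-t/4}\le2$, that probability is at most
$$U_\omega e^{-y(\omega)/2}(1-\zeta_\omega)+\frac1{16}\sum_{v\in\omega}y_v\xi_v^2.$$
Sum over $\omega$, and use $\mathbb E[g_v\xi_v]=\lambda\mathbb E\xi_v^2$ and $d_\Omega(v)\le\lambda$. The expected number of missed traces is at most
$$\sum_\omega e^{-y(\omega)}-\frac{3\lambda}{16}\sum_vy_v\mathbb E\xi_v^2.$$
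Since
$$\operatorname{Cov}(U_\omega,U_{\omega'})=e^{-(y(\omega)+y(\omega'))/2}\big(e^{y(\omega\cap\omega')/2}-1\big)$$
and $e^t-1\ge t$, it follows that $\lambda\sum_vy_v\mathbb E\xi_v^2\ge\Lambda(y)/2$. This gives the first two terms of the bound for $T_1\cup T_2$.

It remains to meet the budget. The size of $T_1$ has mean at most $y(A)/2$ and variance at most $K$. Given $T_1$, the size of $T_2$ has variance at most $2K$ and mean at most $y(A)/2+\Xi/4$, where
$$\Xi=\sum_vy_v\xi_v=\frac1\lambda\sum_\omega y(\omega)e^{-y(\omega)/2}(U_\omega-\mathbb EU_\omega).$$
Changing one agent's membership in $T_1$ changes $\Xi$ by at most $1$. The Efron–Stein inequality therefore gives $\mathbb E\Xi^2\le\sum_v\mathbb P(v\in T_1)\le K$. Hence
$$\mathbb E(|T_1\cup T_2|-K)_+\le(y(A)-K)_++O(\sqrt K).$$
Obtain $T$ by deleting any excess agents, at a cost of at most $\lambda$ each. $\blacksquare$

**Proof of Proposition 1.** Seek a pseudo-expectation of type $(r,D_0)$ with
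$$x(A)\le(1+\epsilon)K,\qquad\sum_{\omega\in\Omega} x(\omega)\ge(1-8\epsilon)K\lambda,\qquad\sum_{\omega\in\Omega}\tilde{\mathbb E}\,N(\omega)(N(\omega)-1)\le1601\epsilon K\lambda.$$
The family $\mathcal K_{D_0}$ is closed under taking subsets, so the indicators $\mathbf 1[T\subseteq S]$ with $T\in\mathcal K_{D_0}$ form a basis of the functions on it. The problem is thus a semidefinite program in $n^{O(r)}$ moments, each lying in $[-1,1]$.

By Lemma 2(b), the point mass at $S^*$ satisfies the three inequalities with slack. Mix into it, with weight $\epsilon/(2n^3)$, the uniform law on the members of $\mathcal K_{D_0}$ of size at most $r$. At least half of the slack remains. The moment matrix of that uniform law is $ZZ^T$ divided by the number of such members, where $Z$ is their inclusion matrix. By Möbius inversion, $Z^{-1}$ has entries in $\{0,\pm1\}$. So the feasible region contains a ball of radius $n^{-O(r)}$, and the ellipsoid method finds a rational feasible point in time $n^{O(r)}$.

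Let $\bar x_\omega=\min(1,x(\omega))$. The third constraint gives $\sum_\omega(x(\omega)-1)_+=O(\epsilon)K\lambda$. Since $\sum_\omega x(\omega)\le\lambda x(A)$, the other two give $\sum_\omega\bar x_\omega=(1\pm O(\epsilon))K\lambda$. On $[0,1]$, the second derivative of $1-e^{-t}$ is at most $-1/e$, so
$$1-e^{-t}\ge(1-1/e)t+t(1-t)/6.$$
If $\sum_\omega\bar x_\omega(1-\bar x_\omega)\ge\sqrt\epsilon K\lambda$, Lemma 3 with $y=x$ therefore gives a successful set.

Otherwise let $\Pi=\{\omega:x(\omega)\ge1/2\}$. Then
$$\sum_{\omega\notin\Pi}x(\omega)+\sum_{\omega\in\Pi}(1-\bar x_\omega)\le2\sqrt\epsilon K\lambda.$$
Both $|\Pi|$ and $\sum_{\omega\in\Pi}x(\omega)$ are thus $(1\pm O(\sqrt\epsilon))K\lambda$. Finally,
$$\Delta_\omega=\tilde{\mathbb E}\,N(\omega)(N(\omega)-1)+1-x(\omega),\qquad\mathrm{leak}(\Pi)\le\lambda x(A)-\sum_{\omega\in\Pi}x(\omega),$$
so $\mathrm{err}(\Pi)=O(\sqrt\epsilon)K\lambda$. $\blacksquare$

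**Proof of Proposition 2.** Let $x^\Pi$ be the marginals of block $\Pi$, and let $\Omega^*$ be the union of the blocks. Put $y^\Pi_v=x_v^\Pi d_\Pi(v)/\lambda$ and $y=\sum_\Pi y^\Pi$. Then
$$\sum_{\omega\in\Pi}(x^\Pi-y^\Pi)(\omega)=\mathrm{leak}(\Pi),\qquad\sum_{\omega\in\Omega}y(\omega)\le\lambda y(A)=\sum_\Pi\sum_{\omega\in\Pi}x^\Pi(\omega).$$
Consequently $\sum_\Pi\sum_{\omega\in\Pi}(y-y^\Pi)(\omega)$ is at most the total leakage. Both $x^\Pi-y^\Pi$ and $y-y^\Pi$ are non-negative, so (1) gives
$$y(A)\le(1+2\eta)K,\qquad\sum_{\omega\in\Omega^*}|y(\omega)-1|\le2\eta K\lambda.$$
In particular, $\sum_\omega(1-e^{-y(\omega)})\ge(1-1/e-3\eta)K\lambda$.

The function $\psi$ is increasing and $2$-Lipschitz, and $\lambda^{-1}\sum_{\omega,\omega'\in\Pi}(x^\Pi-y^\Pi)(\omega\cap\omega')\le\mathrm{leak}(\Pi)$. Hence
$$\Theta\le2\eta K\lambda+\frac1\lambda\sum_{\omega,\omega'\in\Omega^*}\psi(y(\omega\cap\omega')).$$
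For each $\omega$, one has $\lambda^{-1}\sum_{\omega'}\psi(y(\omega\cap\omega'))\le y(\omega)$. The pairs in which $y(\omega)>2$ or $y(\omega')>2$ therefore contribute at most $4\sum_{\omega\in\Omega^*}|y(\omega)-1|\le8\eta K\lambda$. The other pairs contribute at most $e^4\Lambda(y)$. So $\Lambda(y)\ge e^{-4}(\Theta-10\eta K\lambda)$. Apply Lemma 3, noting that $16e^4<1000$. $\blacksquare$

**Proof of Lemma 4.** Write $Z_\omega=S\cap\omega$. Draw $\omega,\omega',\omega_1,\dots,\omega_t$ independently and uniformly from $\Pi$, and $k$ uniformly from $\{0,\dots,t-1\}$. Each $Z_\omega$ takes at most $(n+1)^D$ values. By the chain rule for mutual information,
$$\mathbb E\,I(Z_\omega;Z_{\omega'}\mid Z_{\omega_1},\dots,Z_{\omega_k})\le D\ln(n+1)/t\le K^{-6\delta}/2.$$

Sample the values of $Z_{\omega_1},\dots,Z_{\omega_k}$ and condition on them. Let $\mathrm{TV}_{\omega\omega'}$ be the total variation distance between the resulting joint law of $(Z_\omega,Z_{\omega'})$ and the product of its marginals. By Pinsker's inequality, $\operatorname{avg}_{\omega,\omega'}\mathrm{TV}_{\omega\omega'}^2$ has expectation at most $K^{-6\delta}/4$. The error of the block is linear in the laws of the $Z_\omega$, so its expectation is unchanged.

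By Markov's inequality, some outcome has $\operatorname{avg}\mathrm{TV}^2_{\omega\omega'}\le K^{-6\delta}$ and at most twice the original error. It can be found by enumeration. For this outcome, $|\operatorname{Cov}(b_\omega,b_{\omega'})|\le\mathrm{TV}_{\omega\omega'}$ for all admissible $b_\omega$ and $b_{\omega'}$. So even the Frobenius norm of the covariance matrix is at most $K^{-3\delta}|\Pi|$. $\blacksquare$

**Proof of Lemma 5.** If $\gamma\ge10^{-3}$, singletons suffice. Otherwise put $\beta=\gamma^{1/3}\ge100\gamma$. Parts will be removed one at a time. Let $W$ be the set of remaining indices, and suppose $|W|\ge\beta\nu$.

Let $L$ be the Laplacian of the graph with weights $J$ induced on $W$, and let $H=I-L/2$. The matrix $H$ is symmetric and stochastic, with spectrum in $[0,1]$. Let $F$ consist of the rows of $J$ indexed by $W$, and put $Z_s=\operatorname{tr}(F^TH^sF)$. Then $Z_s$ is non-increasing and $Z_0\le2K$.

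Write $\Gamma=VV^T$. Since $\|J\|\le1$, hypothesis (c) implies
$$\operatorname{tr}\Gamma\ge(1-\gamma)\nu,\qquad\operatorname{tr}(V^T(I-J)V)\le\gamma\nu,\qquad\|(I-J)V\|_F^2\le2\gamma\nu.$$
The rows of $V$ in $W$ have total squared norm at least $|W|-\gamma\nu$, and $\gamma\nu\le|W|/100$. The triangle inequality gives $\|FV\|_F^2\ge|W|/2$. Also, $L$ padded with zeros satisfies $L\preceq I-J$, and $J(I-J)J\preceq I-J$. Hence $\operatorname{tr}((FV)^TLFV)\le\gamma\nu$.

Jensen's inequality over the spectrum of $H$ now gives
$$\|\Gamma\|\,Z_s\ge\operatorname{tr}\big((FV)^TH^sFV\big)\ge\frac{|W|}2\Big(1-\frac\gamma\beta\Big)^s,\qquad\text{so}\qquad Z_s\ge\frac\beta8K^{3\delta}e^{-2s\gamma/\beta}.$$
Let $k^*=\lfloor\delta\beta\ln K/(4\gamma)\rfloor\ge\delta\beta\ln K/(8\gamma)$. For $k\le k^*$, it follows that $Z_{2k}\ge\beta K^{2\delta}/8\ge2$. As $Z_0\le2K$, some $k<k^*$ satisfies
$$Z_{2k+2}\ge K^{-1/k^*}Z_{2k}\ge\Big(1-\frac{8\gamma}{\beta\delta}\Big)Z_{2k}.$$

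The $\nu$ columns $u$ of $H^kF$ are non-negative and have $\|u\|_1\le1$. They satisfy $\sum_u\|u\|_2^2=Z_{2k}$ and
$$\sum_uu^TLu=2(Z_{2k}-Z_{2k+1})\le\frac{16\gamma}{\beta\delta}Z_{2k},\qquad\sum_u\|u\|_1^2\le\nu\le\frac{8\nu}{\beta K^{2\delta}}Z_{2k}.$$
By averaging, some non-zero column has
$$u^TLu\le\frac{32\gamma}{\beta\delta}\|u\|_2^2,\qquad\|u\|_1^2\le\frac{16\nu}{\beta K^{2\delta}}\|u\|_2^2.$$

Put $\tilde u=\big(u-\|u\|_2^2/(4\|u\|_1)\big)_+$, entrywise. Then $\|\tilde u\|_2^2\ge\|u\|_2^2/2$ and $\tilde u^TL\tilde u\le u^TLu$. The support of $\tilde u$ has size at most
$$4\|u\|_1^2/\|u\|_2^2\le64\nu/(\beta K^{2\delta})\le K^{-\delta}\nu.$$
By the Cauchy–Schwarz inequality,
$$\sum_{\{a,b\}\subseteq W}J_{ab}|\tilde u_a^2-\tilde u_b^2|\le\sqrt{2\,\tilde u^TL\tilde u}\;\|\tilde u\|_2\le12\,\delta^{-1/2}\gamma^{1/3}\|\tilde u\|_2^2.$$
Integrating over thresholds, some non-empty set $U=\{a:\tilde u_a^2>\theta\}$ with $\theta\ge0$ sends weight at most $12\delta^{-1/2}\gamma^{1/3}|U|$ to $W\setminus U$. Find such a set by trying all $k$, columns and thresholds, and remove it.

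Once $|W|<\beta\nu$, split $W$ into singletons. The entries between different parts sum to at most $24\delta^{-1/2}\gamma^{1/3}\nu+\beta\nu$. $\blacksquare$

**Proof of Proposition 3.** Sums over traces run over $\Pi$ unless otherwise shown. Put $\Phi=M^4\tau+M^{-1/2}|\Pi|$.

*Step 1: Traces through an agent mostly agree.* Let $\theta_v(\omega,\omega')=\tilde{\mathbb P}(b_{\omega v}\ne b_{\omega'v})$ and
$$\mathrm{mis}=\sum_{v:\,d_\Pi(v)>0}x_v\,\mathrm{mis}_v,\qquad\mathrm{mis}_v=\frac1{d_\Pi(v)}\sum_{\omega,\omega'\in\Pi_v}\theta_v(\omega,\omega').$$
Write $l_v=d_\Pi(v)(1-d_\Pi(v)/\lambda)$. If $d_\Pi(v)<\lambda/2$, then $\mathrm{mis}_v\le d_\Pi(v)\le2l_v$. Otherwise $d_\Pi(v)$ and $d_\Omega(v)$ both lie in $[\lambda/2,\lambda]$ and differ by at most $2l_v$. Applying Lemma 2(c), and bounding by $1$ every term that involves a trace outside $\Pi$,
$$\mathrm{mis}_v=O\Big(l_v+\sum_{\omega\in\Pi_v}\min(1,3\Delta_\omega)+\frac1\lambda\sum_{\omega,\omega'\in\Pi_v}\min(1,x(\omega\cap\omega'))+\epsilon d_\Pi(v)\Big).$$
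Multiply by $x_v$ and sum. The first and third terms give at most $\mathrm{leak}(\Pi)$ and $\mathrm{ov}(\Pi)$. By (1), the other two give at most $\sum_\omega(1+\Delta_\omega)(\min(1,3\Delta_\omega)+\epsilon)$. Hence
$$\mathrm{mis}=O(\tau).\tag{4}$$

*Step 2: The median.* For each $v$ with $d_\Pi(v)>0$, choose a reference trace $\omega^v\in\Pi_v$ minimizing
$$\chi_v(\omega')=d_\Pi(v)\,\tilde{\mathbb P}(v\in S,\ N(\omega')\ge2)+x_v\sum_{\omega\in\Pi_v}\theta_v(\omega,\omega').$$
A minimum is at most an average, and $N\mathbf 1[N\ge2]\le2(N-1)^2$. Therefore
$$\sum_v\chi_v(\omega^v)\le2\sum_\omega\Delta_\omega+\mathrm{mis}=O(\tau).$$

Take independent copies $S^1,\dots,S^M$. Let $\sigma_v$ be the number of copies that meet $\omega^v_{<v}$, and define
$$S'=\Big\{v:\ d_\Pi(v)>0,\ \ \sigma_v<\tfrac{M+1}2\le\sigma_v+|\{k:v\in S^k\}|\Big\}.$$
Then $S'\subseteq\bigcup_kS^k$, so $S'\in\mathcal K_{MD}$. Membership of $v$ in $S'$ is decided by reading $\omega^v$ in each copy, so its indicator has degree at most $D$ in each copy. Consequently $\tilde{\mathbb E}'g:=\tilde{\mathbb E}^{\otimes M}g(S')$ is a pseudo-expectation of type $(\lfloor r/D\rfloor,MD)$. Its moments are computed by enumerating transcripts, in time $n^{O(Mr)}$. Its quantities will be written $x'$, $N'$, $\Delta'$, $\mathrm{leak}'$ and $\mathrm{err}'$. Note that $x'_v\le Mx_v$.

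Fix $\omega\in\Pi$. Read $\omega$ in every copy, and then read $\omega^v$ in every copy for each agent $v$ found. This takes at most $1+MD\le r/D$ readings per copy, so the following events lie in a true probability space. Say that $\omega$ *fails* if either:

- some copy has $|S^k\cap\omega|\ne1$; or
- for some $k,k'$ and some $v\in S^k\cap\omega$, the bits $b_{\omega v}$ and $b_{\omega^vv}$ differ in copy $k'$.

If $\omega$ does not fail, each copy has one agent on $\omega$. For each such agent $v$, $\sigma_v$ counts the copies whose agent precedes $v$ on $\omega$. So $S'\cap\omega$ consists exactly of the median of these $M$ agents in the order of $\omega$.

The first kind of failure has probability at most $M\Delta_\omega$. For given $v$ and $k\ne k'$, the second has probability $x_v\theta_v(\omega,\omega^v)$. For $k=k'$, in the absence of the first kind, $S^k\cap\omega=\{v\}$. The bits can then differ only if $S^k$ has a second agent on $\omega^v$. Thus
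$$\sum_\omega\mathbb P(\omega\text{ fails})\le M\sum_\omega\Delta_\omega+M^2\sum_v\chi_v(\omega^v)=O(M^2\tau).\tag{5}$$

Let $Y=\sum_k|S^k\cap\omega|\ge N'(\omega)$. Considering the cases $Y\le2M$ and $Y>2M$ separately,
$$(N'(\omega)-1)^2\le4M^2\,\mathbf 1[\omega\text{ fails}]+4(Y-M)^2.$$
Since $\mathbb E(Y-M)^2\le M^2\Delta_\omega$ and $\mathrm{leak}'(\Pi)\le M\,\mathrm{leak}(\Pi)$, it follows that
$$\mathrm{err}'(\Pi)=O(M^4\tau).\tag{6}$$

*Step 3: The median is concentrated.* Under the original pseudo-expectation, let $\phi_{\omega v}=\tilde{\mathbb P}(b_{\omega v}=1)$. Take the longest initial segment of $\omega$ that $S$ meets with probability at most $1/2$. Let $b_\omega$ indicate that $S$ meets it, and let $\phi_\omega=\tilde{\mathbb P}(b_\omega=1)$. Put $a_\omega=\max_{v\in\omega}x_v$.

If the segment is proper, then $|\phi_\omega-1/2|\le a_\omega$. If it is all of $\omega$, then $\Delta_\omega\ge1/2$. In both cases $|\phi_\omega-1/2|\le a_\omega+\Delta_\omega$. Since $\psi(x(I))\ge\sum_{v\in I}x_v^2$ for every $I\subseteq A$,
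$$\sum_\omega a_\omega^2\le\sum_vx_v^2d_\Pi(v)\le\frac1\lambda\sum_vx_v^2d_\Pi(v)^2+\mathrm{leak}(\Pi)\le\tau.$$
With $a_\omega\le M^{-1/2}+M^{1/2}a_\omega^2$, this gives
$$\sum_\omega\big(a_\omega+|\phi_\omega-1/2|\big)=O(\Phi).\tag{7}$$

The positions of the first agents of $S^1,\dots,S^M$ on $\omega$ are independent and identically distributed, with position $\infty$ for a copy that misses $\omega$. Their joint law is obtained by applying a quantile function to $M$ independent uniform variables on $[0,1]$. Let $U$ be the median of these variables. Its variance is $1/(4M+8)$, so $\mathbb E|U-1/2|\le M^{-1/2}$. If the median position is that of an agent $v$, then $\phi_{\omega v}\le U\le\phi_{\omega v}+a_\omega$. Therefore
$$\sum_{v\in\omega}x'_v|\phi_{\omega v}-\phi_\omega|\le\mathbb E\big[N'(\omega)\mathbf 1[\omega\text{ fails}]\big]+M^{-1/2}+a_\omega+|\phi_\omega-1/2|.$$
The first term on the right is at most $\mathbb P(\omega\text{ fails})+\Delta'_\omega$. By (5)–(7), the right side sums to $O(\Phi)$ over $\omega$.

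The events indicated by $b_\omega$ and $b_{\omega v}$ are nested. So, for $v\in\omega\cap\omega'$,
$$\tilde{\mathbb P}(b_\omega\ne b_{\omega'})\le|\phi_\omega-\phi_{\omega v}|+\theta_v(\omega,\omega')+|\phi_{\omega'v}-\phi_{\omega'}|.$$
Multiply by $x'_v/\lambda$ and sum. Using $d_\Pi(v)\le\lambda$ and (4),
$$\frac1\lambda\sum_{\omega,\omega'}x'(\omega\cap\omega')\,\tilde{\mathbb P}(b_\omega\ne b_{\omega'})\le O(\Phi)+M\cdot\mathrm{mis}=O(\Phi).\tag{8}$$

*Step 4: Splitting the block.* Define
$$J_{\omega\omega'}=\frac{x'(\omega\cap\omega')}{\lambda\max(1,x'(\omega),x'(\omega'))},\qquad\Gamma_{\omega\omega'}=4\big(\tilde{\mathbb E}[b_\omega b_{\omega'}]-\phi_\omega\phi_{\omega'}\big).$$
The row sums of $J$ are at most $1$ and its entries are at most $1/\lambda$, so $\|J\|_F^2\le|\Pi|/\lambda\le2K$. Since the original block is decorrelated, $\Gamma$ satisfies hypothesis (b) of Lemma 5.

The normalization in $J$ removes little weight:
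$$\sum_{\omega,\omega'}\Big(\frac{x'(\omega\cap\omega')}\lambda-J_{\omega\omega'}\Big)\le2\sum_\omega(x'(\omega)-1)_+\le2\,\mathrm{err}'(\Pi).\tag{9}$$
By (1), (2) and (9), the entries of $J$ sum to at least $|\Pi|-3\,\mathrm{err}'(\Pi)$. Also,
$$\Gamma_{\omega\omega}\ge1-2|\phi_\omega-1/2|,\qquad\Gamma_{\omega\omega'}\ge\tfrac12(\Gamma_{\omega\omega}+\Gamma_{\omega'\omega'})-2\,\tilde{\mathbb P}(b_\omega\ne b_{\omega'}).$$
Together with (6)–(8), these give $\operatorname{tr}(J\Gamma)\ge|\Pi|-O(\Phi)$.

Apply Lemma 5 with $\gamma=\max(M^{-1/2},\,1-\operatorname{tr}(J\Gamma)/|\Pi|)$. Then $\gamma\ge64K^{-\delta}$, $\gamma|\Pi|=O(\Phi)$ and $\gamma^{1/3}\le M^{1/3}\gamma$. Give every part the pseudo-expectation $\tilde{\mathbb E}'$.

By (2), the total error of the parts equals $\mathrm{err}'(\Pi)$ plus the sum of $x'(\omega\cap\omega')/\lambda$ over separated pairs. By (9) and Lemma 5, this is at most
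$$3\,\mathrm{err}'(\Pi)+O(\delta^{-1/2}M^{1/3}\Phi)=O\big(\delta^{-1/2}(M^5\tau+M^{-1/6}|\Pi|)\big).\qquad\blacksquare$$
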